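\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,mathpazo,tikz}
\usepackage[margin=2.8cm]{geometry}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}^N_0}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{\bf The loss of Position centrality caused by adding an edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Position centrality, proposed by L\'opez {\it et al.} (2023), scores the nodes of a network by the position value of a zero-normalised cooperative game. Those authors prove that a new edge harms neither of its end nodes under the attachment game, and that the same holds for bridges under symmetric convex games. We study how far these results can be extended. For every superadditive game with $n$ players, each end node keeps at least a fraction $2/n$ of its centrality. This is asymptotically sharp for a convex game and also, with a non-convex game, for a bridge. For each non-zero symmetric convex game with $n\geq 7$, we give an explicit formula for the worst-case fraction, up to absolute constant factors, and a network in which both end nodes fall to that order at once. The order is $\sqrt{\log n}/n$ for the messages game and $1/n$ for the conferences game. Finally, for large $n$, we determine up to a constant factor how far a symmetric convex game may depart from the attachment game before some end node loses. It follows that the multiples of the attachment game are the only convex functionalities that protect the end nodes in networks of every size.
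\end{abstract}

\section{Introduction}

Two members of a social network who establish a relation usually expect to become more important. Whether they do depends on the centrality measure, and the answer has become a standard way of comparing measures. Boldi and Vigna (2014) state it as an axiom for directed networks. For undirected networks, Boldi, Furia and Vigna (2023) show that PageRank need not increase at both ends of a new edge. Boldi {\it et al.} (2023) therefore ask only that one end should gain. They also prove that betweenness never decreases at either end. Recently, Boldi {\it et al.} (2026) have proved that, in a connected graph, PageRank cannot decrease at both.

In cooperative game theory, the requirement that neither end loses is called {\em stability}. Myerson (1977) proved that his value is stable for superadditive games, and the centrality measures of G\'omez {\it et al.} (2003) and Skibski {\it et al.} (2019) are built on that value. The position value (Meessen, 1988; Borm {\it et al.}, 1992) first evaluates the edges and then divides the value of each edge between its ends. A new edge may now devalue the old edges of a node by more than it brings in. Slikker (2005) characterises, through a notion of convexity, the games on networks in which no player at all loses position value when links are added.

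L\'opez {\it et al.} (2023) use the position value of a symmetric game, which describes the {\em functionality} of the network, as a centrality measure.\footnote{A revised version, which also discusses stability, appeared as L\'opez {\it et al.} (2024). We have worked from the 2023 preprint, and proposition numbers refer to it.} They prove two stability results: for convex games when the new edge is a bridge (Proposition~9), and for the attachment game when the new edge is arbitrary (Proposition~11). They remark that an end node can lose in other cases. They ask for an explanation of the situations in which an end of a bridge loses, and they suggest extending their analysis to other members of the family.

It is thus known that stability can fail. In this paper we determine by how much it can fail, and for which convex functionalities. We know of no earlier bounds of this kind. All games below are zero-normalised and have $n$ players.

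First, for every superadditive game, symmetric or not, an end node keeps at least $2/n$ of its centrality (Theorem~\ref{thm-general}). The constant $2$ cannot be improved for convex games, nor can it be improved for bridges. Hence, if either convexity or the bridge hypothesis is dropped from Proposition~9 of L\'opez {\it et al.}, the guarantee falls from $1$ to $(2+o(1))/n$.

Our main result treats each non-zero symmetric convex game separately (Theorem~\ref{thm-convex}). We define an explicit number $\theta$ from the second differences of the game. No node ever keeps less than $\theta/6$ of its centrality, and for $n\geq7$ there is a connected network in which {\em both} ends of the new edge keep only $O(\theta)$. For the messages game, $\theta$ has order $\sqrt{\log n}/n$. This contrasts with the behaviour of betweenness and PageRank recalled above.

Lastly, we measure the distance from a symmetric convex game to the attachment game by an explicit quantity that decides stability up to a constant factor when $n\geq 600$ (Theorem~\ref{thm-threshold}). Consequently, Proposition~11$(iii)$ of L\'opez {\it et al.}, as a statement about networks of all sizes, extends to no other convex functionality, apart from scaling. It does extend to all superadditive functionalities that are concave on the positive integers.

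The proofs start from Owen's (1972) integral formula for the Shapley value, which turns the position value into a quantity about random subgraphs. We combine it with random deletion of edges, a standard device in percolation theory (see Grimmett, 1999).

Section~\ref{sec-prelim} fixes the notation. Section~\ref{sec-adding} deals with superadditive games, Section~\ref{sec-convex} with convex functionalities, and Section~\ref{sec-attachment} with stability and the attachment game. Section~\ref{sec-conclusions} contains some conclusions. Three technical lemmas are proved in the Appendix.

\section{Preliminaries}
\label{sec-prelim}

\subsection{Coalitional games}

A {\em game} on $N=\{1,\dots,n\}$, $n\geq2$, is a map $v:2^N\to\mathbb{R}$ with $v(\emptyset)=0$. We always assume that it is {\em zero-normalised}, that is, $v(\{i\})=0$ for all $i$. The {\em surplus} of two disjoint coalitions is
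\[
m(A,B)=v(A\cup B)-v(A)-v(B),
\]
and $v$ is {\em superadditive} if all surpluses are non-negative. It is {\em convex} if $v(S\cup T)+v(S\cap T)\geq v(S)+v(T)$ for all $S,T$, and {\em symmetric} if $v(S)=f(|S|)$ for some function $f$. For symmetric games we write $m(a,b)=f(a+b)-f(a)-f(b)$.

Every symmetric game has the expansion
\begin{equation}
f=\sum_{k=1}^{n-1}c_kf_k,\qquad f_k(s)=(s-k)^+,\qquad c_k=f(k+1)-2f(k)+f(k-1),
\label{expansion}
\end{equation}
where $x^+=\max\{x,0\}$. The game is convex if, and only if, all $c_k\geq0$. We denote by $\CC$ the class of non-zero symmetric convex games. The surplus of $f_k$ is
\begin{equation}
m_k(a,b)=\bigl(\min\{a,\,b,\,k,\,a+b-k\}\bigr)^+ ,
\label{mk}
\end{equation}
as one checks for $a\leq b$ in the cases $k\leq a$, $a\leq k\leq b$ and $b\leq k$. It is non-decreasing in $a$ and $b$, and it is unchanged when these are replaced by $\min\{a,k\}$ and $\min\{b,k\}$.

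The {\em attachment game} of Skibski {\it et al.} (2019) is $2f_1$. The {\em messages game} is $f(s)=s(s-1)$, the {\em attachment-messages game} is the sum of these two, and the {\em conferences game} is $f(s)=2^s-s-1$.

\subsection{Graphs}

Graphs $\Gamma=(N,E)$ are undirected and have no loops or parallel edges. We write $ij$ for the edge $\{i,j\}$, $E_i$ for the set of edges at $i$, and $d_i=|E_i|$. The {\em clusters} of a set of edges $L$ are the connected components of $(N,L)$, singletons included.

Give the edges independent {\em arrival times} $X_e$, uniform on $[0,1]$, and let $L_p=\{e\in E: X_e\leq p\}$. For $\emptyset\neq A\subseteq N$, let $R_A(p)$ be the probability that the edges of $L_p$ with both ends in $A$ connect $A$.

\begin{lemma}
\label{lem-graphs}
Let $\emptyset\neq A\subseteq N$.
\begin{enumerate}[$(i)$]
\item The function $R_A(p)/p^{|A|-1}$ is non-increasing on $(0,1]$.
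\item If $A$ induces a complete graph, then $R_A(p)\geq p$ for $p\geq3/4$.
\item In a complete graph with $b$ nodes, the time $\tau$ at which two given nodes first lie in the same cluster satisfies $\Ex[\tau^2]\leq 67/b^2$.
\end{enumerate}
\end{lemma}

\subsection{Position centrality}

The {\em link game} $w$ assigns to a set of edges $L$ the sum of $v(C)$ over the clusters $C$ of $L$. If $\phi_e$ is the Shapley value of $e$ in $(E,w)$, the {\em Position centrality} of a node $h$ is $\pi_h=\frac12\sum_{e\in E_h}\phi_e$. It is linear in $v$.

For a function $g$ of sets of edges, put $\partial_eg(L)=g(L\cup\{e\})-g(L\setminus\{e\})$. Then $\partial_ew(L)=m(A,B)$ if the ends of $e$ lie in different clusters $A,B$ of $L\setminus\{e\}$, and $\partial_ew(L)=0$ otherwise. The arrival times order the edges uniformly at random, so conditioning on $X_e$ gives the formula of Owen (1972), $\phi_e=\int_0^1\Ex[\partial_ew(L_p)]\,dp$. Hence
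\begin{equation}
2\pi_h=\int_0^1\rho_h(p)\,dp,\qquad\text{where}\quad\rho_h(p)=\sum_{e\in E_h}\Ex[\partial_ew(L_p)].
\label{owen}
\end{equation}

Throughout, $e_0=ij\notin E$ is a new edge, and $\pi_h$ and $\pi_h^+$ are the centralities of $h$ in $(N,E)$ and $(N,E\cup\{e_0\})$. The edge $e_0$ is a {\em bridge} if it joins two components of $\Gamma$. We call a game {\em stable} if $\pi_i^+\geq\pi_i$ for every graph on $N$, every new edge and each end $i$ of that edge.

\section{Adding an edge}
\label{sec-adding}

For $L\subseteq E$, let $D(L)=w(L\cup\{e_0\})-w(L)$ be the contribution of the new edge.

\begin{lemma}
\label{lem-variation}
For every game,
\begin{align}
2\pi_i^+&=\int_0^1\Ex\Bigl[D(L_p)+\sum_{e\in E_i}\bigl((1-p)\,\partial_ew(L_p)+p\,\partial_ew(L_p\cup\{e_0\})\bigr)\Bigr]dp,
\label{after}\\
2(\pi_i^+-\pi_i)&=D(E)-\sum_{e\in E\setminus E_i}\int_0^1p\,\Ex[\partial_eD(L_p)]\,dp .
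\label{variation}
\end{align}
If the game is superadditive, then every node $h$ satisfies
\begin{equation}
2\pi_h^+\geq\int_0^1(1-p)\rho_h(p)\,dp .
\label{absent}
\end{equation}
\end{lemma}

\begin{proof}
Apply \eqref{owen} to the enlarged graph and condition on whether $e_0$ has arrived by time $p$. This gives \eqref{after}. It also gives \eqref{absent}, since all marginal contributions are non-negative in a superadditive game.

As $\partial_ew(L\cup\{e_0\})=\partial_ew(L)+\partial_eD(L)$, subtracting \eqref{owen} from \eqref{after} yields
\begin{equation}
2(\pi_i^+-\pi_i)=\int_0^1\Ex\Bigl[D(L_p)+p\sum_{e\in E_i}\partial_eD(L_p)\Bigr]dp .
\label{variation0}
\end{equation}
An expectation is multilinear in the probabilities of the edges, so $\frac{d}{dp}\Ex[D(L_p)]=\sum_{e\in E}\Ex[\partial_eD(L_p)]$. Integrating the first term of \eqref{variation0} by parts gives \eqref{variation}.
\end{proof}

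Formula \eqref{variation} identifies the cause of a loss. In a superadditive game, node $i$ can lose only if edges that do not belong to it raise the contribution of the new edge, and the later they arrive the more they weigh. The next theorem limits the size of the loss.

\begin{theorem}
\label{thm-general}
Let $v$ be a superadditive game, not necessarily symmetric. For every graph on $N$ and every new edge $ij$,
\[
\pi_i^+\geq\frac2n\,\pi_i .
\]
\end{theorem}

\begin{proof}
Let $A$ be the cluster of $i$ in $L_p$. Let $F$ be the set of edges of $E_i$ whose other end is outside $A$, and $q=|F|$. Note that $F$ is determined by $A$. For $e\in F$, let $B_e$ be the cluster of its other end.

If $g(L)$ does not depend on whether $e\in L$, then $\Ex[g(L_p)]=\Ex[g(L_p)\mathbf{1}\{e\notin L_p\}]/(1-p)$. We apply this to \eqref{owen} and \eqref{after}. In the latter, we divide $D(L_p)\geq0$ equally among the edges of $F$, or discard it if $F=\emptyset$. We obtain
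\[
2\pi_i=\int_0^1\Ex\Bigl[\sum_{e\in F}m(A,B_e)\Bigr]\frac{dp}{1-p},\qquad
2\pi_i^+\geq\int_0^1\Ex\Bigl[\sum_{e\in F}Y_e\Bigr]\frac{dp}{1-p},
\]
where
\[
Y_e=(1-p)\,m(A,B_e)+p\,\partial_ew(L_p\cup\{e_0\})+\frac{1-p}{q}\,D(L_p).
\]

Now fix $e\in E_i$ and disjoint sets $A$ and $B$ that contain $i$ and the other end of $e$, respectively. Let $P(p)$ be the probability that both are clusters of $L_p$. On this event $Y_e\geq\psi(p)\,m(A,B)$, with $\psi$ as follows.
\begin{enumerate}
\item If $j\in A$, then $\partial_ew(L_p\cup\{e_0\})=m(A,B)$, and we take $\psi=1$.
\item If $j\in B$, then $D(L_p)=m(A,B)$, and we take $\psi=(1-p)(1+1/q)$.
\item If $j\notin A\cup B$ and $q\geq2$, we take $\psi=1-p$.
\item If $j\notin A\cup B$ and $q=1$, let $C$ be the cluster of $j$. The last two terms of $Y_e$ add up to at least $p(1-p)$ times
\[
m(A\cup C,B)+m(A,C)=m(A,B)+m(A\cup B,C)\geq m(A,B),
\]
and we take $\psi=1-p^2$.
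\end{enumerate}
It is enough to prove that
\begin{equation}
\int_0^1\psi(p)\frac{P(p)}{1-p}\,dp\geq\frac2n\int_0^1\frac{P(p)}{1-p}\,dp,
\label{pairwise}
\end{equation}
because we can then multiply by $m(A,B)$ and sum over $e$, $A$ and $B$.

Put $s=|A|+|B|$. We have $P(p)=R_A(p)R_B(p)(1-p)^{q'}$, where $q'\geq q$ is the number of edges that leave $A$ or leave $B$. By Lemma~\ref{lem-graphs}$(i)$,
\[
\frac{P(p)}{1-p}=p^{s-2}(1-p)^{q-1}g(p)
\]
with $g$ non-negative and non-increasing. Let $U$ have the Beta$(s-1,q)$ distribution. Since $\psi$ is also non-increasing, Chebyshev's integral inequality gives $\Ex[\psi(U)g(U)]\geq\Ex[\psi(U)]\,\Ex[g(U)]$. In the four cases, $\Ex[\psi(U)]$ equals
\[
1,\qquad\frac{q+1}{s-1+q}\geq\frac2s,\qquad\frac{q}{s-1+q}\geq\frac2{s+1},\qquad\frac2{s+1}.
\]
We always have $s\leq n$, and $s\leq n-1$ in the last two cases. This proves \eqref{pairwise}.
\end{proof}

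The following examples show that the constant $2$ is best possible, even for symmetric games. In the first the game is convex, and in the second the new edge is a bridge.

\begin{example}
\label{ex-convex}
Let $n\geq4$ and $f=f_{n-1}$, so that $w(L)=1$ if $L$ connects $N$ and $w(L)=0$ otherwise. Take a triangle $\{u,j,z\}$, hang a chain of $n-4$ edges from $z$, and attach a leaf $i$ to $u$. The triangle is connected with probability $3p^2-2p^3$, so
\[
\pi_i=\frac12\int_0^1p^{n-4}(3p^2-2p^3)\,dp=\frac{n+2}{2n(n-1)} .
\]
After adding $ij$, the two edges of $i$ are symmetric. Given that the chain is complete, $iu$ contributes in two cases: $ij$ is absent and the triangle is connected, or $ij$ is present and the only edge of the triangle present is $uz$ or $jz$. Thus
\[
\pi_i^+=\int_0^1p^{n-4}\bigl[(1-p)(3p^2-2p^3)+2p^2(1-p)^2\bigr]dp=\frac{n+9}{(n+1)n(n-1)},
\]
and
\[
\frac{\pi_i^+}{\pi_i}=\frac{2(n+9)}{(n+1)(n+2)}=\frac{2+O(1/n)}{n}.
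\]
\end{example}

\begin{example}
\label{ex-bridge}
Let $n\geq9$, and let $f(s)=1$ for $s\geq n-1$ and $f(s)=0$ otherwise. This game is superadditive. Take a complete graph on four nodes, one of them $i$. Join another of its nodes to a triangle by a chain of $n-8$ edges, attach a leaf $x$ to $i$, and leave the last node $j$ isolated.

The four-node complete graph and the triangle are both connected with probability $1-O((1-p)^2)$. Hence
\[
2\pi_i\geq\phi_{ix}=\int_0^1p^{n-8}\bigl(1-O((1-p)^2)\bigr)dp=\frac{1+O(1/n)}{n}.
\]
Now add the bridge $ij$. A cluster of $n-1$ nodes still needs the whole chain. Given the chain, $ix$ contributes only if $ij$ is absent or one of the two complete graphs is disconnected. The same holds with $x$ and $j$ exchanged. Any other edge of $i$ contributes only if at least two further edges of the four-node complete graph are absent. Therefore
\[
2\pi_i^+\leq\int_0^1p^{n-8}\bigl(2(1-p)+O((1-p)^2)\bigr)dp=\frac{2+O(1/n)}{n^2},
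\]
and again $\pi_i^+/\pi_i=(2+O(1/n))/n$. The bridge creates no cycle, but it makes $j$ a substitute for $x$. Node $i$ exchanges one indispensable edge for two dispensable ones.
\end{example}

\section{Convex functionalities}
\label{sec-convex}

Theorem~\ref{thm-general} describes the worst game. In practice the functionality is given, and we want the worst network for that functionality. For $v\in\CC$, with the coefficients $c_k$ of \eqref{expansion}, define $\theta=\theta(v)>0$ by
\begin{equation}
\theta^2=\min_{1\leq a\leq n/2}\ \frac{\sum_{k=1}^{n-1}c_k\min\{a,k,n-k\}\,k^{-2}}{\sum_{k=1}^{n-1}c_k\min\{a,k,n-k\}},
\label{theta}
\end{equation}
where $a$ is an integer. By \eqref{mk}, the denominator is the surplus $m(a,n-a)$. Each quotient is a weighted mean of the numbers $k^{-2}$, so $1/(n-1)\leq\theta\leq1$.

We need two lemmas. In the second, $\rho_h^k$ denotes the function $\rho_h$ of \eqref{owen} for the game $f_k$.

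\begin{lemma}
\label{lem-theta}
Let $v\in\CC$, and let $a,b\geq1$ with $a+b\leq n$. Then $\sum_kc_k\,m_k(a,b)\,k^{-2}\geq\theta^2\,m(a,b)$.
\end{lemma}

\begin{lemma}
\label{lem-thinning}
For every graph, every node $h$ and $0<t\leq p\leq1$, we have $\rho_h^k(t)\geq(t/p)^{2k-2}\rho_h^k(p)$.
\end{lemma}

\begin{theorem}
\label{thm-convex}
Let $v\in\CC$.
\begin{enumerate}[$(i)$]
\item For every graph on $N$, every new edge and every node $h$, we have $\pi_h^+\geq\frac{\theta}{6}\,\pi_h$.
\item If $n\geq7$, there are a connected graph on $N$ and a new edge $ij$ such that $\pi_i,\pi_j>0$,
\[
\pi_i^+\leq K\theta\,\pi_i\qquad\text{and}\qquad\pi_j^+\leq K\theta\,\pi_j ,
\]
where $K$ is an absolute constant. One may take $K=30400$.
\end{enumerate}
\end{theorem}

\begin{proof}
$(i)$ Let $Z=\int_0^1(1-t)\rho_h(t)\,dt$. By \eqref{absent}, $Z\leq2\pi_h^+$. For each $p\in(0,1]$, Lemma~\ref{lem-thinning} and the substitution $t=px$ give
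\[
\int_0^1(1-t)\rho_h^k(t)\,dt\geq p\,\rho_h^k(p)\int_0^1(1-x)x^{2k-2}\,dx\geq\frac{p\,\rho_h^k(p)}{4k^2}.
\]
Multiply by $c_k$ and sum over $k$. Applying Lemma~\ref{lem-theta} to each marginal contribution in \eqref{owen}, we get
\[
Z\geq\frac p4\sum_kc_k\,\rho_h^k(p)\,k^{-2}\geq\frac p4\,\theta^2\rho_h(p).
\]
In particular, $\rho_h(p)\leq8Z/\theta^2$ for $p\geq1/2$. Splitting the integral \eqref{owen} at $1-\theta/2$, we conclude that
\[
2\pi_h\leq\frac2\theta\,Z+\frac\theta2\cdot\frac{8Z}{\theta^2}=\frac{6Z}{\theta}\leq\frac{12\,\pi_h^+}{\theta}.
\]

\medskip\noindent
$(ii)$ Let $a$ attain the minimum in \eqref{theta}, and put
\[
\omega_k=\min\{a,k,n-k\},\qquad M=\sum_kc_k\omega_k,\qquad\ell=\lceil1/\theta\rceil .
\]
Thus $\sum_kc_k\omega_kk^{-2}=\theta^2M$.

An {\em arm} of size $1$ is a single node, its root. An arm of size $s\geq3$ starts with a triangle that contains the root. A chain of $\min\{\ell,s-3\}$ edges hangs from another node of the triangle. If $s-3>\ell$, the remaining nodes form a complete graph together with the last node of the chain.

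Let $\alpha=1$ if $a\leq2$ and $\alpha=a$ otherwise, and let $\beta=n-1-\alpha$. Since $n\geq7$ and $n\geq2a$, we have $\beta\geq\max\{3,a-1\}$. Our graph consists of an arm of size $\alpha$ with root $i$, an arm of size $\beta$ with root $j$, and a node $u$ adjacent to $i$ and $j$ (Figure~\ref{fig-arms}).

\begin{figure}[h]
\centering
\begin{tikzpicture}[v/.style={draw,circle,minimum size=0.45cm,inner sep=1},
s/.style={draw,circle,fill=white,minimum size=0.2cm,inner sep=0}]
\draw (-5.3,0) circle (0.8); \node at (-5.35,0) {\footnotesize complete};
\draw (5.3,0) circle (0.8); \node at (5.35,0) {\footnotesize complete};
\node[v] (i) at (-0.8,0) {$i$}; \node[v] (j) at (0.8,0) {$j$};
\node[v] (u) at (0,1) {$u$};
\node[s] (a0) at (-1.5,1) {}; \node[s] (a1) at (-2.1,0) {};
\node[s] (a2) at (-2.9,0) {}; \node[s] (a3) at (-3.7,0) {};
\node[s] (a4) at (-4.5,0) {};
\node[s] (b0) at (1.5,1) {}; \node[s] (b1) at (2.1,0) {};
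\node[s] (b2) at (2.9,0) {}; \node[s] (b3) at (3.7,0) {};
\node[s] (b4) at (4.5,0) {};
\draw (i)--(u)--(j) (i)--(a0)--(a1)--(i) (a1)--(a2) (a3)--(a4);
\draw (j)--(b0)--(b1)--(j) (b1)--(b2) (b3)--(b4);
\draw[dotted] (a2)--(a3) (b2)--(b3);
\draw[dashed,line width=1pt] (i)--(j);
\node at (-3.3,-0.45) {\footnotesize $\ell$ edges};
\node at (3.3,-0.45) {\footnotesize $\ell$ edges};
\end{tikzpicture}
\caption{The network of Theorem~\ref{thm-convex}$(ii)$ when both arms are large.}
\label{fig-arms}
\end{figure}

{\em Before the addition.} By Lemma~\ref{lem-graphs}$(ii)$, at a time $p\geq3/4$ each arm is connected with probability at least $p^{\ell+2}$. If both arms are connected and $uj$ is present, then $iu$ contributes $m(\alpha,\beta+1)$. If both are connected and $iu$ is present, then $uj$ contributes $m(\alpha+1,\beta)$. As $\alpha,\beta\geq a/2$, both surpluses are at least $M/2$ by \eqref{mk}. Hence
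\begin{equation}
\min\{2\pi_i,2\pi_j\}\geq\frac M2\int_{3/4}^1p^{2\ell+5}\,dp\geq\frac{M}{5(\ell+3)}\geq\frac{M\theta}{25}.
\label{before}
\end{equation}

{\em After the addition.} Call {\em central} the triangle $\{i,u,j\}$ and the initial triangles of the arms. Together they have at most seven nodes. Each of $i$ and $j$ now has at most four edges, and each such edge $e$ lies in a central triangle. Fix $e$ and $k$, and suppose that $\partial_ew(L)>0$ for the game $f_k$. Let $S\neq S'$ be the clusters of the ends of $e$ in $L\setminus\{e\}$. We make three observations.
\begin{enumerate}[(a)]
\item One of the other two edges of the triangle of $e$ is not in $L$. At time $p$, this has probability at most $2(1-p)$.

\item By \eqref{mk}, $|S\cup S'|\geq k+1$. So $S\cup S'$ contains at least $(k-6)/2$ nodes of one arm outside the central triangles. Put
\[
r=\min\bigl\{\ell,\ \lceil(k-6)/2\rceil^+\bigr\}.
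\]
Then the chain of that arm has at least $r$ edges, and its first $r$ edges are in $L$. The event that this holds for some arm has probability at most $2p^r$, and it is independent of the event in (a).

\item Deleting the three edges of the triangle of $e$ splits the graph into three parts, each containing one node of the triangle. One part contains at least $\beta-2$ nodes of the arm of $j$. If $S$ or $S'$ meets this part, it contains the corresponding node of the triangle, so at most one of them meets it. Thus $\min\{|S|,|S'|\}\leq\alpha+3\leq4a$, and \eqref{mk} gives $\partial_ew(L)\leq4\omega_k$.
\end{enumerate}
It follows that the Shapley value of $e$ for the game $f_k$ is at most
\[
16\,\omega_k\int_0^1(1-p)p^r\,dp=\frac{16\,\omega_k}{(r+1)(r+2)}\leq16\,\omega_k\Bigl(\frac{18}{k^2}+\frac1{\ell^2}\Bigr).
\]
The last step is clear if $r=\ell$ or $k\leq6$. Otherwise it follows from $(r+1)(r+2)\geq(k-4)(k-2)/4\geq k^2/18$. Multiplying by $c_k$ and summing over $k$ and over at most four edges, we find
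\[
\max\{2\pi_i^+,2\pi_j^+\}\leq64\,(18\,\theta^2M+M/\ell^2)\leq1216\,\theta^2M .
\]
Together with \eqref{before}, this proves $(ii)$ with $K=25\cdot1216$.
\end{proof}

\begin{example}
Table~\ref{table} evaluates $\theta$ for the convex functionalities of L\'opez {\it et al.} (2023) and for powers.

\begin{table}[h]
\centering
\begin{tabular}{l|c}
\hline
Functionality & Order of $\theta$\\
\hline
Attachment & $1$\\
$f(s)=s^\gamma-s$, fixed $1<\gamma<2$ & $n^{-\gamma/2}$\\
Messages, attachment-messages & $\sqrt{\log n}/n$\\
$f(s)=s^\gamma-s$, fixed $\gamma>2$ & $1/n$\\
Conferences & $1/n$\\
\hline
\end{tabular}
\caption{The fraction of its centrality that an end node keeps in the worst case.}
\label{table}
\end{table}

For the messages game all $c_k=2$. The denominator in \eqref{theta} is $2a(n-a)$, and the numerator lies between $2H_a$ and $2(H_a+1)$, where $H_a=\sum_{k\leq a}1/k$. Since $H_a/a$ decreases, $\theta^2$ has order $(\log n)/n^2$. Adding the attachment game only doubles $c_1$.

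For the conferences game $c_k=2^{k-1}$, and $a=1$ gives $\theta^2=O(n^{-2})$. For the powers, $c_k$ has order $k^{\gamma-2}$, and the largest denominator, attained at $a=\lfloor n/2\rfloor$, has order $n^\gamma$. Every numerator has order $1$ if $\gamma<2$, and is $O(n^{\gamma-2})$ if $\gamma>2$. The bound $\theta\geq1/(n-1)$ completes the last two rows.
\end{example}

Although the constant $K$ is large, both end nodes can lose in small networks.

\begin{example}
Consider the messages game, for which $m(a,b)=2ab$, and a tree with two leaves $i,j$ adjacent to the same node $u$. Let $t_z$ be the distance from $u$ to $z$, and let $\chi=\sum_{z\neq i,j}p^{t_z}$. Conditioning on the other edges among $i$, $j$ and $u$ gives
\[
\pi_i=\int_0^1(\chi+p)\,dp,\qquad\pi_i^+=\int_0^1\bigl[(1-p)^2(\chi+1)+p(1-p)(5\chi+3)\bigr]dp .
\]
Therefore
\[
\pi_i^+-\pi_i=\pi_j^+-\pi_j=\frac13+\sum_{z\neq i,j}\frac{1-t_z}{(t_z+2)(t_z+3)} .
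\]
Hang a chain of three edges from $u$ and attach six leaves to its far end. In this tree with $12$ nodes, $i$ and $j$ both lose $19/420$ by linking to each other.
\end{example}

\section{Stability and the attachment game}
\label{sec-attachment}

We now ask when there is no loss at all. L\'opez {\it et al.} (2023, Proposition~11) observe that the link game of the attachment game is concave, and prove stability by a case analysis of the orders of arrival. Formula \eqref{variation} shows that concavity and superadditivity are enough.

\begin{proposition}
\label{prop-concave}
Every symmetric superadditive game with $c_k\leq0$ for all $k\geq2$ is stable.
\end{proposition}

\begin{proof}
For $a,b\geq1$, the surplus $m(a,b)=c_1+\sum_{k\geq2}c_km_k(a,b)$ is non-negative and non-increasing in each argument. Hence $D$ is non-negative and non-increasing in $L$, and \eqref{variation} is non-negative.
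\end{proof}

This covers, for instance, $f(s)=s-1/s$ for $s\geq1$. On the convex side there is very little room. For $v\in\CC$ and $n\geq3$, define
\[
\Lambda=n\,c_2+n^2\sum_{k=3}^{n-1}\mu_k\,c_k,\qquad\text{where }\mu_k=\min\{k,n-k\}.
\]
Note that $\Lambda=0$ exactly for the multiples of the attachment game.

\begin{theorem}
\label{thm-threshold}
Let $v\in\CC$ and $n\geq3$.
\begin{enumerate}[$(i)$]
\item If $\Lambda\leq2c_1$, then $v$ is stable.
\item If $n\geq600$ and $\Lambda>67000\,c_1$, then $v$ is not stable. The loss occurs in a connected graph that depends only on $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $e_0$ is a bridge, then $D$ is non-negative and non-decreasing, so \eqref{variation0} is non-negative. (This case is contained in Proposition~9 of L\'opez {\it et al.}) Assume from now on that $i$ and $j$ are in the same component, so that $D(E)=0$. Let $T$ be the time at which they first lie in the same cluster.

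Let $\delta_k$ be the value of $2(\pi_i^+-\pi_i)$ for the game $f_k$. By \eqref{variation},
\begin{equation}
\delta_k=-\,\Ex\Bigl[\sum_{e\in E\setminus E_i}X_eJ_e\Bigr],
\label{jumps}
\end{equation}
where $J_e$ is the jump of $p\mapsto D(L_p)$ at $p=X_e$. By \eqref{mk}, this function is non-decreasing with values in $[0,\mu_k]$ before $T$, and it vanishes from $T$ on. Its positive jumps thus add up to at most $\mu_k$. For $k=1$ it equals $1$ before $T$. Therefore
\begin{equation}
\delta_k\geq-\mu_k,\qquad\delta_1=\Ex\bigl[T\,\mathbf{1}\{\text{the edge arriving at $T$ is not in }E_i\}\bigr].
\label{delta1}
\end{equation}
The link game of $2f_1-f_2$ counts the non-isolated nodes, so it gives an edge $xy$ the Shapley value $1/d_x+1/d_y$. For that game, $2\pi_i=1+\sum_{iu\in E}1/d_u$. Consequently,
\begin{equation}
\delta_2=2\delta_1-\frac1{d_j+1}.
\label{delta2}
\end{equation}

\medskip\noindent
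$(i)$ Let $\tau$ be the first time $p$ at which the cluster of $j$ in $L_p\setminus E_i$ contains a neighbour of $i$, and let $u$ be the smallest such neighbour. Both are independent of the arrival times in $E_i$. If $X_{iu}<\tau$, which has conditional probability $\tau$, then $T=\tau$ and the edge arriving at $T$ is not in $E_i$. Moreover, $\tau$ is at least the first arrival time in $E_j$. Hence
\[
\delta_1\geq\Ex[\tau^2]\geq\frac{2}{(d_j+1)(d_j+2)} .
\]
Since $d_j+2\leq n$, \eqref{delta2} gives $\delta_2\geq-n\delta_1/2$, and \eqref{delta1} gives $\delta_k\geq-\mu_kn^2\delta_1/2$. Thus
\[
2(\pi_i^+-\pi_i)=\sum_kc_k\delta_k\geq\delta_1\,(c_1-\Lambda/2)\geq0 .
\]

\medskip\noindent
$(ii)$ Let $a=\lfloor n/2\rfloor$ and $b=\lceil n/2\rceil$. Take a complete graph $Q$ with $b$ nodes, two of which are $u$ and $j$, and a disjoint complete graph $Q'$ with $a-2$ nodes, one of which is $y$. Add two nodes $i,x$ and the edges $ui$, $ix$ and $xy$.

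Here $T=\max\{\tau,X_{ui}\}$, where $\tau$ is the time at which $u$ and $j$ become connected in $Q$. By \eqref{delta1}, Lemma~\ref{lem-graphs}$(iii)$ and \eqref{delta2}, and since $n\geq600$,
\[
\delta_1=\Ex[\tau^2]\leq\frac{268}{n^2}<\frac1{1000},\qquad\delta_2\leq\frac{536}{n^2}-\frac2{n+1}\leq-\frac1n .
\]
Let $k\geq3$. The only jump in \eqref{jumps} that can be negative is the one at $T$, and it contributes at most $\mu_k\delta_1$ to $\delta_k$. Of the others we keep only $J_{xy}$. Suppose that, when $xy$ arrives, $ui$ is absent, $ix$ is present, and $Q$ and $Q'$ are connected. Then
\[
J_{xy}=m_k(a,b)-m_k(2,b)=\mu_k-m_k(2,b)\geq\mu_k/3 .
\]
Indeed, $m_k(2,b)\leq2$ always, and if $\mu_k\leq2$ then $k\geq n-2\geq b+2$ and $m_k(2,b)=0$. Given $X_{xy}=p\geq3/4$, this event has probability at least $(1-p)p^3$ by Lemma~\ref{lem-graphs}$(ii)$. As $\int_{3/4}^1p^4(1-p)\,dp>0.015$,
\[
\delta_k\leq\mu_k\delta_1-\frac{\mu_k}{3}\int_{3/4}^1p^4(1-p)\,dp\leq\frac{\mu_k}{1000}-\frac{\mu_k}{200}=-\frac{\mu_k}{250}.
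\]
Adding up, $\sum_kc_k\delta_k\leq n^{-2}(268\,c_1-\Lambda/250)<0$.
\end{proof}

\begin{example}
Add $\varepsilon>0$ times the messages game to the attachment game. Then $c_1=2+2\varepsilon$ and $\Lambda=(1+o(1))\,\varepsilon n^4/2$. By Theorem~\ref{thm-threshold}, stability is lost when $\varepsilon$ has order $n^{-4}$. At that point the perturbation changes the worth of the grand coalition only by a relative amount of order $n^{-3}$.
\end{example}

\subsection{A characterisation of the attachment game}

A functionality is normally meant for networks of every size. By a {\em convex functionality} we mean a convex function $f$ on the non-negative integers, not identically zero, with $f(0)=f(1)=0$.

\begin{corollary}
Let $f$ be a convex functionality.
\begin{enumerate}[$(i)$]
\item The game defined by $f$ is stable for every $n$ if, and only if, it is a multiple of the attachment game.
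\item If $f(s)=cs+O(1)$ for some $c$, there is $\kappa>0$ such that $\pi_h^+\geq\kappa\,\pi_h$ for every graph of any size, every new edge and every node $h$.
\item If there is no such $c$, then for every $\kappa>0$ there are a connected graph and a new edge $ij$ with $\pi_i^+<\kappa\,\pi_i$ and $\pi_j^+<\kappa\,\pi_j$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $c_k>0$ for some $k\geq2$, then $\Lambda\to\infty$ as $n\to\infty$. Otherwise $\Lambda=0$. So $(i)$ follows from Theorem~\ref{thm-threshold}, the case $n=2$ being trivial.

Next, $f(s)=cs+O(1)$ for some $c$ if, and only if, $W=\sum_{k\geq1}kc_k$ is finite. Indeed, if $W<\infty$ and $c=\sum_kc_k$, then $cs-f(s)=\sum_kc_k\min\{s,k\}\in[0,W]$. Conversely, $f(s)=cs+O(1)$ makes $m(s,s)\geq\sum_{k\leq s}kc_k$ bounded.

Suppose that $W<\infty$, and let $k_0$ be the first index with $c_{k_0}>0$. For $n\leq k_0$ all centralities are zero. For $n>k_0$, \eqref{theta} gives $\theta^2\geq c_{k_0}/(k_0^2W)$, and Theorem~\ref{thm-convex}$(i)$ proves $(ii)$.

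Suppose that $W=\infty$. For $a=\lfloor n/2\rfloor$, the denominator $M_n$ in \eqref{theta} is at least $\sum_{k\leq a}kc_k$, which tends to infinity. For every fixed $t$ we have $\theta^2\leq M_n^{-1}\sum_{k\leq t}c_k+t^{-2}$. Hence $\theta\to0$, and Theorem~\ref{thm-convex}$(ii)$ proves $(iii)$.
\end{proof}

\section{Some conclusions}
\label{sec-conclusions}

Position centrality lets a new edge affect its two end nodes differently, and we have measured what this freedom can cost them. Superadditivity guarantees an end node the fraction $2/n$ of its centrality, and asymptotically no more. Convex functionalities fall into three classes. Under the attachment game an end node never loses. Under the other functionalities that stay within a constant of a linear function, it may lose, but it keeps a fixed fraction. Under all the rest, including the messages and conferences games, both end nodes can lose almost everything, at the rate given by $\theta$.

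We have not optimised the constants in Theorems~\ref{thm-convex} and~\ref{thm-threshold}, and the gaps between their upper and lower values are large. We have also not characterised the stable functionalities outside the convex class, where Proposition~\ref{prop-concave} gives only a sufficient condition.

\section*{Appendix}

We use the following fact twice. If $t\leq p$, keeping each edge of $L_p$ independently with probability $t/p$ produces a set distributed as $L_t$.

\begin{proof}[Proof of Lemma~\ref{lem-graphs}]
$(i)$ If $L_p$ connects $A$, choose a spanning tree of $A$ in $L_p$. All its edges are kept with probability $(t/p)^{|A|-1}$. Hence $R_A(t)\geq(t/p)^{|A|-1}R_A(p)$.

$(ii)$ We may assume that $b=|A|\geq2$. Fix a node of $A$. Any other node fails to be within distance two of it with probability $(1-p)(1-p^2)^{b-2}$. Since $1-p^2\leq1/2$,
\[
1-R_A(p)\leq(b-1)\,2^{2-b}(1-p)\leq1-p .
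\]

$(iii)$ Put $\lambda=bp$. If $\tau>p$, one of the two nodes lies in a cluster of some size $s\leq b/2$. This cluster contains one of $s^{s-2}$ possible spanning trees, and at least $sb/2$ edges leaving it are absent. Using $s^{s-2}/(s-1)!\leq\exp(s-1)$, we obtain
\[
\Pr(\tau>p)\leq2\sum_{1\leq s\leq b/2}\binom{b-1}{s-1}s^{s-2}p^{s-1}(1-p)^{sb/2}
\leq2\exp(-\lambda/2)\sum_{s\geq1}\bigl(\lambda\exp(1-\lambda/2)\bigr)^{s-1}.
\]
For $\lambda\geq8$ the ratio of this series is less than $1/2$, so $\Pr(\tau>p)\leq4\exp(-\lambda/2)$. Since $\Ex[\tau^2]=\int_0^12p\Pr(\tau>p)\,dp$,
\[
b^2\,\Ex[\tau^2]\leq64+\int_8^\infty8\lambda\exp(-\lambda/2)\,d\lambda=64+160\exp(-4)<67 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-theta}]
Assume that $a\leq b$, so that $a\leq n/2$. Put $\omega_k=\min\{a,k,n-k\}$ and $z_k=m_k(a,b)/\omega_k$. By \eqref{mk}, $z_k=1$ for $k\leq b$, while for $k\geq b$
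\[
z_k=\max\Bigl\{\frac{(a+b-k)^+}{a},\ \frac{(a+b-k)^+}{n-k}\Bigr\}.
\]
As $a+b\leq n$, the sequence $z_k\geq0$ is non-increasing. Let $k^*=\lfloor1/\theta\rfloor\in\{1,\dots,n-1\}$. The number $k^{-2}-\theta^2$ is non-negative for $k\leq k^*$ and negative for $k>k^*$. Hence
\[
\sum_kc_k\omega_kz_k\,(k^{-2}-\theta^2)\geq z_{k^*}\sum_kc_k\omega_k\,(k^{-2}-\theta^2)\geq0,
\]
where the last inequality follows from \eqref{theta}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-thinning}]
Fix $e\in E_h$. Suppose that its ends lie in different clusters of $L_p\setminus\{e\}$, of sizes $a$ and $b$. In these clusters choose trees that contain the respective ends of $e$ and have $\min\{a,k\}$ and $\min\{b,k\}$ nodes. Together they have at most $2k-2$ edges, so all are kept with probability at least $(t/p)^{2k-2}$.

In that case the ends of $e$ remain in different clusters, each at least as large as its tree. By the properties of $m_k$ noted after \eqref{mk}, the contribution of $e$ is still $m_k(a,b)$. In every other case it is non-negative. Thus $\Ex[\partial_ew(L_t)]\geq(t/p)^{2k-2}\,\Ex[\partial_ew(L_p)]$, and we sum over $e\in E_h$.
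\end{proof}

\end{document}
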